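# Explicit pseudo-transient continuation finds the dynamically correct minimizer at the optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudo-transient continuation is meant to find the particular steady state that the dynamics selects. We determine the cost of this task for the gradient flow of a nonconvex function with an $L$-Lipschitz gradient, an $M$-Lipschitz Hessian and initial gap $\Delta$. We give a deterministic explicit method whose output is exactly the limit of the gradient flow, from the given initial point, of a function whose gradient differs from the given one by at most $\epsilon$ everywhere. It uses $O(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ gradient evaluations, with no logarithmic factor and no dependence on the dimension or on the duration of the transient. This equals the best dimension-free bound for finding an arbitrary point with a small gradient. The bound is optimal among randomized gradient methods, even if the method is told two global minimizers and only has to say which one the flow reaches. When Hessians are available, the optimal cost is $\Theta(\Delta M^{1/2}\epsilon^{-3/2})$ in every dimension.

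## 1 Introduction

We study the minimization of a nonconvex function $f:\mathbb R^n\to\mathbb R$ by means of its gradient flow
$$\dot x=-\nabla f(x),\qquad x(0)=x_0. \tag{1}$$
Norms are Euclidean, and we assume throughout that
$$\|\nabla^2f(x)\|\le L,\qquad \|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|,\qquad f(x_0)-\inf f\le\Delta \tag{2}$$
for all $x,y$. Line search and trust-region methods return some stationary point. Pseudo-transient continuation aims at the one that (1) reaches, which is the relevant one when the flow models a physical process. Kelley and Keyes [14] proved, under smoothness and stability assumptions, that it finds this point if the initial time step is small enough. Higham [12] related its step selection to trust-region methods.

Luo, Xiao, Lv and Zhang [17] point out that tracking a trajectory may cost more than traditional optimization. To reduce this cost they combine an explicit continuation method, a trust-region updating strategy and a difference approximation of the Hessian. Their evidence of efficiency is numerical, and their convergence theorem assumes strong convexity. This leaves a basic question: how much more does the dynamically correct steady state cost than an arbitrary one?

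An arbitrary point with $\|\nabla f\|\le\epsilon$ can be found with $O(\Delta M^{1/2}\epsilon^{-3/2})$ Hessians [18]. With gradients alone, $O(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ evaluations suffice [16]; the earlier bounds [1, 4] have extra logarithms. These results do not say which stationary point is found.

Conversely, known results on tracking (1) concern a fixed time interval, and in the nonconvex case their constants generally grow exponentially with its length [10, 15]. Explicit stabilized methods gain a square root of the stiffness, and they are used on nonconvex gradient flows [19]. Their analysis as optimization methods [9] concerns strongly convex quadratics and perturbations of them.

We show that, in the dimension-free worst case, dynamical correctness costs only a constant factor. Correctness is measured by a backward error: the output must be the exact limit of the gradient flow of a nearby function. Theorem 1 attains this within both of the bounds above, and Theorems 2 and 3 show that both are optimal. In particular, the cost of locating the true limit of (1) is governed by the power $-7/4$ of the smallest perturbation that can divert the flow.

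The main difficulty is negative curvature. A very small component of the gradient can grow at a rate as large as $L$, and a polynomial of low degree cannot follow it. We prove that whenever a high degree is needed, the flow releases enough energy inside the trust region to pay for it.

Section 2 constructs the method and Section 3 analyzes it. Section 4 proves the lower bounds, and Section 5 gives some conclusions. We count evaluations of $f$ and its derivatives, and treat other real computations as exact and free. The letters $c,C,C_0,C_1$ denote positive absolute constants.

## 2 Explicit pseudo-transient continuation

We first define the goal. Then we construct an explicit curve whose defect is known exactly, and a rule that selects its degree and its time step. Finally, we remove the need for the Hessian.

### 2.1 The gradient flow and its perturbed steady states

Let $S_\epsilon$ be the set of points $\hat x$ for which there is a function $\tilde f\in C^2(\mathbb R^n)$ such that
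$$\sup_x\|\nabla\tilde f(x)-\nabla f(x)\|\le\epsilon$$
and the solution of $\dot x=-\nabla\tilde f(x)$, $x(0)=x_0$, converges to $\hat x$. Our task is to find a point of $S_\epsilon$. Every such point satisfies $\|\nabla f(\hat x)\|\le\epsilon$. In the setting of a stable steady state, it also identifies the limit of (1).

**Property 1.** *Assume that the solution of (1) converges to $x^*$ and that the smallest eigenvalue $\mu$ of $\nabla^2f(x^*)$ is positive. Let $U$ be the closed ball of radius $\mu/(2M)$ about $x^*$, and define the margin*
$$\epsilon^*=\sup\{\epsilon:\ S_\epsilon\subseteq U\}.$$
*Then $\epsilon^*>0$. If $\epsilon<\epsilon^*$, every $\hat x\in S_\epsilon$ satisfies $\|\hat x-x^*\|\le2\epsilon/\mu$.*

**Proof.** On $U$ we have $\nabla f(x)^T(x-x^*)\ge\frac\mu2\|x-x^*\|^2$. This gives the last assertion. It also shows that no perturbed flow can leave $U$ if $\epsilon<\mu^2/(4M)$.

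Choose $T$ such that $x(T)$ is interior to $U$. By Gronwall's inequality, every perturbed flow is within $\epsilon e^{LT}/L$ of $x(T)$ at time $T$. For small $\epsilon$ it therefore enters $U$ and stays there. ∎

**Remark 1.** The margin is the size of the smallest perturbation that moves the steady state out of $U$, a ball on which Newton's method converges quadratically. Gronwall's inequality was used only to show that it is positive. Our cost bound depends on its true value.

### 2.2 The explicit continuation method

Fix the parameters
$$\delta=\frac{\epsilon}{25},\quad r=\sqrt{\frac{\delta}{2M}},\quad h=\frac{r}{13\delta},\quad \Lambda=L+\frac1h,\quad m_0=\left\lceil34\sqrt{\Lambda h}\right\rceil. \tag{3}$$
At the iterate $x_k$, let $g=\nabla f(x_k)$ and let $B$ be a symmetric matrix with
$$\|B-\nabla^2f(x_k)\|\le Mr. \tag{4}$$
Since $1/h=26Mr$, we have $\|B\|\le\Lambda$. We also have $\Lambda h\ge1$. The model $q(s)=g^Ts+\frac12s^TBs$ satisfies
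$$\|\nabla f(x_k+s)-\nabla q(s)\|\le\tfrac32Mr^2=\tfrac34\delta\qquad(\|s\|\le r). \tag{5}$$

The gradient flow of $q$ from $s=0$ has velocity $-w(t)$, and by time $T$ it has reduced $q$ by $E(T)$, where
$$w(t)=e^{-tB}g,\qquad E(T)=\int_0^T\|w(t)\|^2dt.$$
Following this curve goes back to Botsaris and Jacobson [3]. We replace it by a curve that needs only products with $B$.

Let $T_j$ be the Chebyshev polynomials, and put $v_j=v_{-j}=T_j(I-B/\Lambda)g$. Their recurrence reads
$$-Bv_j=\tfrac\Lambda2(v_{j+1}-2v_j+v_{j-1}). \tag{6}$$
For an integer $l\ge1$, define scalar functions $c_j(t)$, $|j|<l$, by
$$\dot c_j=\tfrac\Lambda2(c_{j+1}-2c_j+c_{j-1}),\qquad c_{\pm l}=0,$$
with $c_0(0)=1$ and $c_j(0)=0$ for $j\ne0$. Set
$$u_l(t)=\sum_{|j|<l}c_j(t)v_j,\qquad \pi_l(t)=1-\sum_{|j|<l}c_j(t).$$
The $c_j$ are the position probabilities of a continuous-time random walk killed at $\pm l$, and $\pi_l(t)$ is the probability that it has been killed by time $t$. Hence $c_j\ge0$, and $\pi_l(t)$ is nonnegative, nondecreasing in $t$ and nonincreasing in $l$.

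Summation by parts in (6) gives
$$\dot u_l=-Bu_l-\dot\pi_lv_l,\qquad u_l(0)=g, \tag{7}$$
and therefore
$$w(t)-u_l(t)=\int_0^te^{-(t-t')B}\,\dot\pi_l(t')\,dt'\;v_l. \tag{8}$$
These two identities hold for every symmetric $B$, whatever its norm.

The *continuation curve of order $m$* is
$$s(t)=-\int_0^tu(t')\,dt',\qquad u=\frac1m\sum_{l=m}^{2m-1}u_l. \tag{9}$$
Integrating (7), we obtain its defect exactly:
$$d(t):=\dot s(t)+\nabla q(s(t))=\frac1m\sum_{l=m}^{2m-1}\pi_l(t)v_l. \tag{10}$$
The curve and its defect are determined by $g,Bg,\dots,B^{2m-1}g$.

**Remark 2.** The link between random walks and Chebyshev polynomials is due to Carne [6]. The square-root gain for exponentials of semidefinite matrices is classical; see [13]. The average in (9) is of de la Vallée Poussin type. It damps the stiff part of the defect, which removes a logarithm from the final bound.

### 2.3 The trust-region updating strategy

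At *level* $i=0,1,\dots$ we use the order $m=4^im_0$. The trial time step $\tau$ is the largest number in $[0,4h]$ such that
$$\|d(t)\|\le\delta,\qquad\|s(t)\|\le r,\qquad\|u(t)\|>4\delta\qquad(0\le t<\tau). \tag{11}$$
Choosing a time step from a defect is a known device [2, 11]. We accept or reject the step according to the ratio
$$\rho=\frac{2}{4^i\delta^2h}\int_0^\tau\|u(t)\|^2dt. \tag{12}$$
This ratio compares the dissipated energy with the work spent. If $\rho\ge1$, the step is accepted. Otherwise we pass to the next level, which multiplies both the order and the required dissipation by four. Lemma 2 shows that this process ends.

### 2.4 The difference approximation of the Hessian

We construct $B$ by a difference version of the Lanczos process. Assume $g\ne0$ and put $z_1=g/\|g\|$. For $j=1,\dots,n$, let
$$y_j=\frac jr\Big(\nabla f\big(x_k+\tfrac rjz_j\big)-g\Big). \tag{13}$$
If $j<n$, choose a unit vector $z_{j+1}$ orthogonal to $z_1,\dots,z_j$ such that $y_j\in\operatorname{span}\{z_1,\dots,z_{j+1}\}$. Define the symmetric matrix $B$ by
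$$z_l^TBz_j=z_l^Ty_j\qquad(l\ge j).$$

We have $\|y_j-\nabla^2f(x_k)z_j\|\le Mr/(2j)$. Thus, in the Frobenius norm,
$$\|B-\nabla^2f(x_k)\|_F^2\le2\sum_{j\ge1}\Big(\frac{Mr}{2j}\Big)^2\le(Mr)^2,$$
which proves (4). The matrix $B$ is tridiagonal in the basis $(z_j)$, so $Bg,\dots,B^jg$ depend only on $y_1,\dots,y_j$. We evaluate each $y_j$ only when it is needed. Reaching level $i$ therefore costs at most
$$\min\{n+1,\ 2\cdot4^im_0\} \tag{14}$$
gradient evaluations, including $g$ and all rejected levels.

**Algorithm 1.** The inputs are $x_0,L,M,\epsilon$. Set the parameters (3) and $k=0$.

1. Evaluate $g=\nabla f(x_k)$. If $\|g\|\le4\delta$, return $x_k$. Otherwise set $i=0$.
2. Form the curve (9) of order $4^im_0$. Compute $\tau$ and $\rho$ from (11) and (12).
3. If $\|u(\tau)\|\le4\delta$, return $x_k+s(\tau)$.
4. If $\rho\ge1$, set $x_{k+1}=x_k+s(\tau)$, increase $k$ by one and go to Step 1.
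5. Increase $i$ by one and go to Step 2.

## 3 Algorithm analysis

We first bound the error of the continuation curve by the energy that the model flow dissipates up to a slightly later time. No definiteness of $B$ is assumed.

**Lemma 1.** *Let $0<2\sigma\le T\le4h$, let $\eta=\frac1{4h}\sqrt{\sigma/(2\Lambda)}$, and assume $m\eta\ge1$. Then, for $0\le t\le T-2\sigma$, the curve of order $m$ satisfies*
$$\max\{\|d(t)\|,\ \|u(t)-w(t)\|\}\le11\,e^{-m\eta}\sqrt{E(T)/\sigma}. \tag{15}$$

**Proof.** The quantities $\|d\|^2$, $\|u-w\|^2$ and $E(T)$ are additive over an eigenbasis of $B$. It therefore suffices to treat the scalar case $g=1$, $B=\lambda\in[-\Lambda,\Lambda]$. Note that $\eta\le1/4$, because $\sigma\le2h$ and $\Lambda h\ge1$.

(i) Let $\lambda\le0$. Define $\psi\ge0$ and $\gamma\ge|\lambda|$ by
$$\cosh\psi=1+|\lambda|/\Lambda,\qquad\cosh(\psi+\eta)=1+\gamma/\Lambda.$$
Apply (8) with $-\gamma$ in place of $B$. The corresponding $u_l$ is nonnegative, so
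$$\cosh(l(\psi+\eta))\int_0^te^{\gamma(t-t')}\dot\pi_l(t')\,dt'\le e^{\gamma t}.$$
Applying (8) with $B=\lambda$ now gives
$$0\le\pi_l(t)v_l\le w(t)-u_l(t)\le e^{\gamma t}\frac{\cosh(l\psi)}{\cosh(l(\psi+\eta))}\le2e^{\gamma t-l\eta}. \tag{16}$$

We have $\sqrt\gamma=\sqrt{2\Lambda}\sinh\frac{\psi+\eta}2$ and $\sqrt{|\lambda|}=\sqrt{2\Lambda}\sinh\frac\psi2$. Since $\cosh\frac{\psi+\eta}2\le2$, the mean value theorem gives $\sqrt\gamma\le\sqrt{|\lambda|}+\eta\sqrt{2\Lambda}$. By Young's inequality,
$$\gamma t\le|\lambda|(t+\sigma)+2\Lambda\eta^2\,\frac{t(t+\sigma)}\sigma\le|\lambda|(t+\sigma)+1.$$
Also $E(T)\ge\sigma e^{2|\lambda|(t+\sigma)}$, as we see by integrating over $[t+\sigma,t+2\sigma]$. Averaging (16) over $l$ proves (15) with the constant $2e$. For $\lambda=0$, the same estimates give
$$\pi_m(t)\le2e^{1-m\eta}. \tag{17}$$

(ii) Let $\lambda>0$, and write $1-\lambda/\Lambda=\cos\theta$ with $0<\theta\le\pi/2$. Then $v_l=\cos l\theta$. Every sum of consecutive $v_l$ has absolute value at most $1/\sin(\theta/2)=\sqrt{2\Lambda/\lambda}$. Since $\pi_l$ is nonincreasing in $l$, Abel summation in (10) yields
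$$|d(t)|^2\le\pi_m(t)^2\min\Big\{1,\frac{2\Lambda}{\lambda m^2}\Big\}.$$
We have $m^2\ge\eta^{-2}\ge8\Lambda\sigma$. The minimum is therefore at most
$$\min\Big\{1,\frac1{4\lambda\sigma}\Big\}\le\frac2{1+4\lambda\sigma}\le\frac{1-e^{-4\lambda\sigma}}{2\lambda\sigma}\le\frac{E(T)}\sigma.$$
With (17), this gives $|d(t)|\le2e^{1-m\eta}\sqrt{E(T)/\sigma}$ on $[0,T-2\sigma]$.

Finally, averaging (8) and integrating by parts, we obtain
$$w(t)-u(t)=d(t)-\lambda\int_0^te^{-\lambda(t-t')}d(t')\,dt'.$$
Hence $|w(t)-u(t)|\le2\max_{[0,t]}|d|$. Since $4e<11$, the result follows. ∎

To use Lemma 1, we need a time after which $E$ does not grow too fast. We find one by an argument in the style of Borel's growth lemma. Put
$$D=\frac{\Delta}{\delta^2h}=13\sqrt{2M}\,\Delta\,\delta^{-3/2}.$$

**Lemma 2.** *Assume $f(x_k)\le f(x_0)$. Then Algorithm 1 returns or accepts a step at some level $i$ with $4^i\le D+10$.*

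**Proof.** Put $\sigma_j=9^{-j}h$ and $E_j=4^j\delta^2h$. Let $t_0$ be the largest $t\in[0,h]$ with $E(t)\le E_0$. As long as $E(t_j+2\sigma_j)>E_{j+1}$, choose $t_{j+1}\in(t_j,t_j+2\sigma_j)$ with $E(t_{j+1})=E_{j+1}$.

All the numbers $t_j+2\sigma_j$ are at most $13h/4$, and $E(13h/4)$ is finite. So the construction stops at an index $i$ with
$$E(t_i+2\sigma_i)\le E_{i+1}. \tag{18}$$
Either $E(t_i)=E_i$, or $i=0$ and $t_0=h$. We show that the algorithm does not go beyond level $i$.

Apply Lemma 1 with $\sigma=\sigma_i$, $T=t_i+2\sigma_i$ and $m=4^im_0$. Then
$$m\eta\ge\frac{34}{4\sqrt2}\Big(\frac43\Big)^i\ge6+2i.$$
By (18), on $[0,t_i]$ we have
$$\max\{\|d\|,\|u-w\|\}\le22\cdot6^ie^{-6-2i}\delta\le\delta. \tag{19}$$
The Cauchy–Schwarz inequality on $[0,t_0]$ and on each $[t_j,t_{j+1}]$ gives
$$\int_0^{t_i}\|w\|\,dt\le\sqrt{hE_0}+\sum_{j\ge0}\sqrt{2\sigma_jE_{j+1}}=(1+3\sqrt8)\,\delta h<9.5\,\delta h. \tag{20}$$
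Thus $\|s(t)\|\le9.5\,\delta h+\delta t_i<13\delta h=r$ on $[0,t_i]$. The first two conditions in (11) hold on this whole interval.

If $\tau<t_i$, the third condition must fail at $\tau$, and the algorithm returns. Otherwise $\|u\|>4\delta$ on $[0,t_i)$, and (19) gives $\|u\|\ge\frac45\|w\|$ there. If $E(t_i)=E_i$, it follows that $\rho\ge32/25$. If $i=0$ and $t_0=h$, then $\rho\ge32$. In both cases the algorithm returns or accepts.

It remains to bound $i$, and we may assume $i\ge1$. By (20), the point $\bar s=-\int_0^{t_i}w\,dt$ satisfies $\|\bar s\|\le r$. Also $q(\bar s)=-E_i$. From (5),
$$-\Delta\le f(x_k+\bar s)-f(x_k)\le-E_i+\tfrac34\delta r\le(10-4^i)\,\delta^2h.$$
Hence $4^i\le D+10$. ∎

Next we show that a curve with a small defect ends at the exact steady state of a nearby gradient flow.

**Lemma 3.** *Let $X:[0,T]\to\mathbb R^n$ be continuous and piecewise $C^1$, with $X(0)=x_0$. Assume that*
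$$\|\dot X+\nabla f(X)\|\le\tfrac74\delta,\qquad\|\dot X\|\ge4\delta,\qquad\|\nabla f(X(T))\|<6\delta.$$
*Then $X(T)\in S_{25\delta}$.*

**Proof.** If $T=0$, take $\tilde f(x)=f(x)-\nabla f(x_0)^Tx$. Let $T>0$. Then $\|\nabla f(X)\|\ge\frac94\delta$ along the curve.

Extend $X$ linearly beyond its ends, mollify it, and add a small affine function of $t$ to restore $X(0)$ and $X(T)$. Up to an arbitrarily small error, each new velocity is an average of old velocities at nearby times. Mollify $f$ as well. Since $\nabla f$ is Lipschitz, this changes it uniformly by an arbitrarily small amount. We may thus assume that $f$ and $X$ are smooth, that $\|\nabla f(X(T))\|<6\delta$, and that
$$\|\dot X+\nabla f(X)\|<2\delta<\|\nabla f(X)\|$$
on a compact interval $J$ containing $[0,T]$ in its interior. It follows that $\nabla f(X)^T\dot X<0$, so $X$ is an embedded curve.

Parametrize it by arc length, keeping the names $t,T,J$, and write
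$$\nabla f(X(t))=-p(t)\dot X(t)+a(t),\qquad a(t)\perp\dot X(t).$$
Then $p>0$, $p(T)<6\delta$ and $\|a\|<2\delta$. Multiply $a$ by a cutoff that equals one on $[0,T]$ and vanishes near the ends of $J$.

For small $\varrho>0$, choose a smooth function $b$ supported in $[T-\varrho,T+\varrho]$ with
$$|b'|\le6\delta,\qquad b'(T)=p(T),\qquad b'(t)<p(t)\quad(t<T).$$
For example, let $b'$ be $p$ times a narrow bump that equals one only at $T$, followed by a negative bump of the same area. Then $|b|\le6\delta\varrho$.

In the normal tube of radius $\varrho$, every point has a unique representation $x=X(t)+z$ with $z\perp\dot X(t)$. Let $\zeta$ be smooth, equal to one near $0$ and to zero near $1$, with $0\le\zeta\le1$ and $|\zeta'|\le2$. Define
$$\phi(x)=\zeta(\|z\|/\varrho)\,\big(b(t)-a(t)^Tz\big)$$
in the tube, and $\phi=0$ elsewhere. This is a smooth function.

As $\varrho\to0$, we have $\nabla t=\dot X+O(\varrho)$ and $\nabla(a^Tz)=a+O(\varrho)$, with no error on the curve itself. The function $\|z\|$ has a unit gradient off the curve. Hence
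$$\|\nabla\phi\|\le6\delta+2\delta+\frac2\varrho\cdot8\delta\varrho+O(\varrho)=24\delta+O(\varrho).$$
So the gradient of $\tilde f=f+\phi$ is within $25\delta$ of the original gradient when $\varrho$ and the mollification are small.

For $0\le t\le T$ we have
$$-\nabla\tilde f(X(t))=(p(t)-b'(t))\dot X(t).$$
The coefficient is positive for $t<T$ and zero at $T$. The gradient flow of $\tilde f$ from $x_0$ therefore runs along the curve and converges to $X(T)$. ∎

These lemmas give the main result.

**Theorem 1.** *Assume (2). For every $\epsilon>0$, Algorithm 1 returns a point of $S_\epsilon$ after at most*
$$C\min\Big\{n,\ 1+\frac{L^{1/2}}{(M\epsilon)^{1/4}}\Big\}\Big(1+\frac{\Delta M^{1/2}}{\epsilon^{3/2}}\Big) \tag{21}$$
*gradient evaluations. With $B=\nabla^2f(x_k)$, it needs at most $C(1+\Delta M^{1/2}\epsilon^{-3/2})$ evaluations of the gradient and the Hessian.*

**Proof.** By (5), (10) and (11), every trial curve satisfies
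$$\|\nabla f(x_k+s(t))-u(t)\|\le\tfrac74\delta\qquad(0\le t\le\tau). \tag{22}$$
Since $\|u\|>4\delta$ for $t<\tau$, it follows that
$$-\frac d{dt}f(x_k+s(t))\ge\|u\|^2-\tfrac74\delta\|u\|\ge\tfrac12\|u\|^2.$$
A step accepted at level $i_k$ therefore reduces $f$ by at least $4^{i_k}\delta^2h/4$. In particular, Lemma 2 applies at every iterate. The accepted steps satisfy $\sum_k4^{i_k}\le4D$, so the algorithm returns after at most $4D+1$ iterations.

The level $i$ of the last iteration satisfies $4^i\le D+10$. By (14), the number of gradient evaluations is at most
$$\min\{(n+1)(4D+1),\ 2m_0(5D+10)\}.$$
Since $\Lambda h=1+L/(13\sqrt{2M\delta})$, this gives (21). With exact Hessians, each iteration needs one evaluation.

Let $X$ be the concatenation of the accepted curves and, if the algorithm returns in Step 3, the last trial curve. By (22), the gradient at the returned point has norm at most $4\delta+\frac74\delta<6\delta$. By (11) and (22), Lemma 3 applies to $X$. The returned point thus lies in $S_{25\delta}=S_\epsilon$. ∎

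**Corollary 1.** *In the setting of Property 1, let $\epsilon<\epsilon^*$. Then Algorithm 1 returns a point of $U$ within $2\epsilon/\mu$ of the limit of (1), at the cost (21).*

**Remark 3.** Lemma 3 also applies to the explicit Euler method with steps of length $\delta/L$, stopped when $\|\nabla f\|\le4\delta$. That gives only the bound $O(1+\Delta L\epsilon^{-2})$.

## 4 Lower bounds

In this section $x_0=0$, and we assume that
$$\epsilon\le c\min\{L^2/M,\ \Delta^{2/3}M^{1/3}\} \tag{23}$$
for a small constant $c$. In this range the dimension-free bounds of Theorem 1 are $O(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})$ and $O(\Delta M^{1/2}\epsilon^{-3/2})$. We prove that neither can be improved.

Fix a smooth nondecreasing function $\Psi$ that vanishes on $(-\infty,\frac12]$ and equals one on $[1,\infty)$.

### 4.1 Gradient methods

Our construction starts from the gated chain of Carmon, Duchi, Hinder and Sidford [5]. For finding a stationary point with deterministic gradient methods they obtained the exponent $12/7$. Zhou [20] raised it to $7/4$ by using a chain of blocks. We borrow these ideas, but use neither result.

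The statement needed here is different, since in our examples the minimizers are known in advance. The chain operates a switch between them and is then erased.

**Theorem 2.** *Assume (23). There are a dimension $n$, a point $x^+\ne0$ and a family of functions satisfying (2) with the following properties.*

*(a) Every member has exactly the two global minimizers $\pm x^+$. The flow (1) converges to one of them with margin $\epsilon^*\ge\epsilon$, and every point of $S_\epsilon$ is closer to that one.*

*(b) Consider any randomized method that evaluates $f$ and $\nabla f$ at no more than $c\,\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$ points. On some member of the family, it names the limit of (1) with probability at most $0.55$.*

*In particular, such a method cannot find a point of $S_\epsilon$ with probability $2/3$ on every member.*

**Proof.** (i) *The construction.* Let $m,K\ge1$ be integers. Let $\mathcal L$ be the Laplacian of the path with $3m$ vertices, and put $A=I+7m^2\mathcal L$. Let $a$ and $b$ be the normalized indicator vectors of the first $m$ and the last $m$ vertices.

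The constant vector is an eigenvector of $A$ with eigenvalue one. The other eigenvalues lie in $[8,29m^2]$, because the spectral gap of $\mathcal L$ is $4\sin^2(\pi/(6m))\ge m^{-2}$. Hence
$$b^TA^{-1}a\ge\tfrac13-\tfrac23\cdot\tfrac18=\tfrac14,\qquad b^TA^{-1}b\ge\tfrac13. \tag{24}$$

The variables are $\xi\in\mathbb R$ and a matrix $Y\in\mathbb R^{3m\times p}$ with columns $y_i$, where $p>K$ will be large. We use the Frobenius norm for $Y$. Put $\alpha_i=a^Ty_i$ and $\beta_i=b^Ty_i$ for $1\le i\le K$, and put $\beta_0=1$, $\alpha_{K+1}=\xi$.

Fix a smooth $\Phi\ge0$ such that $\Phi'$ has compact support, $0\le\Phi'\le8$, and $\Phi'=8$ on $[-15,15]$. Define
$$G(\xi,Y)=\sum_{i=1}^{K+1}\Psi(\beta_{i-1})\Phi(\alpha_i).$$
The terms depend on disjoint sets of orthonormal coordinates. Therefore $0\le G\le CK$, $\|\nabla G\|\le C\sqrt K$, and the second and third derivatives of $G$ have operator norm at most $C$.

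Let $\zeta$ be an even smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $(-2,2)$. Put $\chi=\zeta(\xi/R)\zeta(\|Y\|/R)$, where $R=C_1K$. We choose $C_1>12$ so large that
$$G\le R,\qquad\|\nabla G\|\le R-2,\qquad\|G\nabla\chi\|\le1. \tag{25}$$

Let $V$ be even and smooth, with $V(0)=0$ and with second and third derivatives bounded independently of $R$, such that

- $|V'|\le2$ on $[0,2]$, and $V'(1)=2$;
- $V'=-2$ on $[2,3R-2]$, and $-2\le V'\le-1$ on $[3R-2,3R-1]$;
- $V'(\xi)=\xi-3R$ for $\xi\ge3R-1$.

Set
$$F_+(\xi,Y)=V(\xi)+\frac12\sum_{i=1}^py_i^TAy_i-\chi G,\qquad F_-(\xi,Y)=F_+(-\xi,Y).$$
For some $C_0\ge1$, we have
$$\|\nabla^2F_\pm\|\le C_0m^2,\qquad\|\nabla^3F_\pm\|\le C_0,\qquad F_\pm(0)-\inf F_\pm\le C_0K. \tag{26}$$
If $|\xi|\le2R$, then $F_\pm\ge-5R$, whereas $V(3R)\le12-6R<-5R$. If $|\xi|\ge2R$, then $\chi=0$. So the global minimizers of both functions are $z^\pm=(\pm3R,0)$. The smallest Hessian eigenvalue there is one.

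(ii) *The selected minimizer.* We claim that
$$\xi\ge-1\ \text{ and }\ \|\nabla F_+(\xi,Y)\|<1\quad\Longrightarrow\quad\|(\xi,Y)-z^+\|\le\|\nabla F_+(\xi,Y)\|. \tag{27}$$
Take a point satisfying the hypotheses. Since $A\succeq I$, (25) forces $\|Y\|<R$.

Suppose that $-1\le\xi\le2$. Then $\chi=1$ near the point. We show by induction that $\beta_i\ge1$ for all $i\le K$. If $\beta_{i-1}\ge1$, then
$$y_i=A^{-1}\big(\Phi'(\alpha_i)a+\omega b+\nabla_{y_i}F_+\big),\qquad\omega=\Psi'(\beta_i)\Phi(\alpha_{i+1})\ge0.$$
By (24), $\beta_i>\Phi'(\alpha_i)/4+\omega/3-1$. If $\beta_i<1$, this gives $\omega<6$, and so $|\alpha_i|\le8+6+1$. Then $\Phi'(\alpha_i)=8$ and $\beta_i>1$, a contradiction. This completes the induction. It follows that $\partial_\xi F_+=V'(\xi)-8\le-6$, which is impossible.

For $2\le\xi\le3R-1$, the inequality $\partial_\xi G\ge0$, (25) and the definition of $V$ give $\partial_\xi F_+\le-1$. This is also impossible. So $\xi>3R-1$, where $\nabla F_+=(\xi-3R,AY)$, and (27) follows.

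On the hyperplane $\xi=-1$ we have $\partial_\xi F_+\le-2$. A flow from the origin whose vector field is within $\epsilon'<1$ of $-\nabla F_+$ cannot cross this hyperplane. By (27), its limit, if it has one, is within $\epsilon'$ of $z^+$. The unperturbed flow converges to $z^+$, since $F_+$ is coercive and $z^+$ is its only stationary point with $\xi\ge-1$. The symmetric statements hold for $F_-$.

(iii) *Hiding the sign.* Replace $Y$ by $Q^TY$, where $Q$ is a Haar-distributed orthogonal map of the whole space $\mathbb R^{3m\times p}$. This does not move $z^\pm$. Choose the sign uniformly at random. By conditioning on its random choices, we may assume that the method is deterministic.

Let $F_0$ be obtained by deleting the last term of $G$. It does not depend on the sign. Run the method for $N=mK$ queries on the rotated $F_0$. In unrotated coordinates, let $(\xi_t,Y_t)$ be the queries and put $\Gamma_t=\nabla_YF_0(\xi_t,Y_t)$. The run can be realized together with independent standard Gaussian matrices $Z_1,\dots,Z_N$ so that
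$$Y_t\in\operatorname{span}\{Z_1,\dots,Z_t,\Gamma_1,\dots,\Gamma_{t-1}\}. \tag{28}$$

To see this, reveal $Q$ gradually, as in the block Krylov reduction of [8]. Before query $t$, it has been revealed on $W=\operatorname{span}\{Z_j,\Gamma_j:j<t\}$. Conditionally on the past, it is Haar-distributed between the orthogonal complements of $W$ and $QW$. The matrix part of the next query lies in $QW+\mathbb Re$ for a unit vector $e\perp QW$ determined by the past. The vector $Q^Te$ is uniform on the unit sphere of $W^\perp$, so we may generate it by projecting a fresh $Z_t$ onto $W^\perp$ and normalizing. We then reveal $Q\Gamma_t$, which determines the answer to the query. This proves (28).

Let $S\subset\mathbb R^p$ be the span of all rows of $Z_1,\dots,Z_N$, and let $\mathcal G$ be the space of matrices whose rows lie in $S$. Then $A\mathcal G\subseteq\mathcal G$. Put
$$\vartheta^2=\sum_{i\le K}\|P_Se_i\|^2,$$
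where $P_S$ is the orthogonal projection onto $S$. By rotational invariance, $\mathbb E\vartheta^2\le3mNK/p$. For large $p$, we have $\vartheta\le1/(10R)$ with probability at least $0.9$. Assume that this event occurs. The first $K$ columns of any $Z\in\mathcal G$ then have total norm at most $\vartheta\|Z\|$.

Divide each of the first $K$ columns into $m+2$ consecutive groups of entries: the first $m$ entries, then $m$ single entries, then the last $m$ entries. Order the groups column by column. Let $\mathcal C_t$ be the space of matrices supported on the first $t$ groups. We claim that
$$Y\in\mathcal G+\mathcal C_t\quad\Longrightarrow\quad\nabla_YF_0(\xi,Y)\in\mathcal G+\mathcal C_{t+1}. \tag{29}$$

The term $AY$ lies in this space because $A$ is tridiagonal. The term $\nabla_Y\chi$ is a multiple of $Y$. If $\|Y\|>2R$, there are no other terms.

Otherwise write $Y=Z+Y'$ with $Z\in\mathcal G$ and $Y'\in\mathcal C_t$. The matrices $Y$ and $Z$ agree beyond column $K$, so $\|Z\|\le2\|Y\|\le4R$. Hence
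$$|\beta_i|\le4R\vartheta<\tfrac12\quad\text{unless the last group of column }i\text{ is among the first }t\text{ groups}. \tag{30}$$
The remaining terms of the gradient are multiples of $b$ in a column $i$ with $\beta_i>\frac12$, and multiples of $a$ in a column $i$ with $\beta_{i-1}>\frac12$. By (30), they lie in $\mathcal C_{t+1}$. This proves (29).

By (28) and (29), $Y_t\in\mathcal G+\mathcal C_{t-1}$ for all $t\le N$. Since $N<(m+2)K$, (30) shows that $\chi\Psi(\beta_K)$ vanishes near every query. So the runs on the rotated $F_+$ and $F_-$ both coincide with the run on $F_0$, and the answer is correct for at most one sign. The average probability of success is at most $0.9/2+0.1=0.55$.

(iv) *Scaling.* Put $\lambda=\sqrt{2M\epsilon}$ and $\ell=C_0\lambda/M$, and take
$$f(\xi,Y)=\lambda\ell^2F_\pm(\xi/\ell,\ Q^TY/\ell),\qquad m=\Big\lfloor\sqrt{\frac L{C_0\lambda}}\Big\rfloor,\qquad K=\Big\lfloor\frac\Delta{C_0\lambda\ell^2}\Big\rfloor.$$
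By (23), $m,K\ge1$. By (26), $f$ satisfies (2). Also $mK\ge c\,\Delta L^{1/2}M^{1/4}\epsilon^{-7/4}$, which proves (b).

A perturbation of $\nabla f$ of size $\epsilon$ corresponds to one of $\nabla F_\pm$ of size $\epsilon/(\lambda\ell)=1/(2C_0)<1$. By (ii), $S_\epsilon$ lies within $\ell/(2C_0)=\lambda/(2M)$ of the selected minimizer. The smallest Hessian eigenvalue there is $\lambda$. This proves (a) with $x^+=\ell z^+$. ∎

### 4.2 Methods with higher derivatives

**Theorem 3.** *Assume (23), and let $n\ge1$ be arbitrary. Suppose that a randomized method finds a point of $S_\epsilon$ with probability at least $2/3$ for every smooth $f$ satisfying (2). Then it needs at least $c\,\Delta M^{1/2}\epsilon^{-3/2}$ queries in the worst case, even if each query returns all derivatives of $f$.*

**Proof.** Fix a smooth function $\varphi\ge0$ with maximum one and compact support in $(0,1)$. For $j=1,\dots,K$, let $f_j$ depend only on the first coordinate $\xi$, with $f_j(0)=0$ and
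$$f_j'(\xi)=2\epsilon\Big[-1+2\varphi\big(\tfrac{2\xi}\ell-2j+2\big)-2\varphi\big(\tfrac{2\xi}\ell-2j+1\big)+2\Psi\big(\tfrac\xi\ell-K\big)\Big].$$
Let $f_0$ be defined in the same way without the two $\varphi$ terms. Their integrals cancel, so $f_j-f_0$ is supported in the open slab $(j-1)\ell<\xi<j\ell$.

Take $\ell=C\sqrt{\epsilon/M}$ and $K=\lfloor\Delta/(2\epsilon\ell)\rfloor-1$. Since $f_j\ge f_0\ge-2\epsilon\ell(K+1)$, all these functions satisfy (2). By (23), $K\ge6$ and $K\ge c\,\Delta M^{1/2}\epsilon^{-3/2}$.

A perturbed flow of $f_j$ cannot stop before slab $j$, where $f_j'=-2\epsilon$. It cannot cross the hyperplane inside that slab on which $f_j'=2\epsilon$. So $S_\epsilon$ is contained in slab $j$.

Choose $j$ uniformly, fix the random choices of the method, and run it on $f_0$ for at most $N$ queries. The queries and the output meet at most $N+1$ slabs. For every other $j$, the run on $f_j$ is identical and fails. Hence $(N+1)/K\ge2/3$, and $N\ge K/2$. ∎

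**Remark 4.** By Theorems 1 and 3, the gradient complexity in every fixed dimension has order $\epsilon^{-3/2}$. In dimension one, an arbitrary point with $|f'|\le\epsilon$ can be found with $O(\log(1/\epsilon))$ evaluations of $f$ and $f'$ [7]. There, the dynamically correct steady state is exponentially more expensive than an arbitrary one.

## 5 Conclusions

For nonconvex functions satisfying (2), and in the range (23), the steady state of the gradient flow can be computed with backward error $\epsilon$ at the dimension-free cost
$$\Theta(\Delta L^{1/2}M^{1/4}\epsilon^{-7/4})\ \text{ gradients},\qquad\text{or}\qquad\Theta(\Delta M^{1/2}\epsilon^{-3/2})\ \text{ Hessians}.$$
One deterministic continuation method attains both bounds, and randomization improves neither. Thus a method that follows the dynamics can match the dimension-free guarantees of the best optimization methods for this class.

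The result has some limits. The method needs the constants $L$ and $M$, and it does not verify that $\epsilon$ is below the margin. The backward error controls the gradient of the perturbation but not its higher derivatives. The constants are not optimized, and we report no numerical experiments. A constant preconditioner is covered by a linear change of variables, but the state-dependent preconditioners of [17] are not. It remains open whether, for functions with Lipschitz third derivatives, the faster rate $\tilde O(\epsilon^{-5/3})$ of [4] can also be attained while following the flow.

## References

1. N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma, Finding approximate local minima faster than gradient descent, STOC 2017.
2. M. A. Botchev, L. A. Knizhnerman, ART: adaptive residual-time restarting for Krylov subspace matrix exponential evaluations, J. Comput. Appl. Math. 364 (2020).
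3. C. A. Botsaris, D. H. Jacobson, A Newton-type curvilinear search method for optimization, J. Math. Anal. Appl. 54 (1976).
4. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, "Convex until proven guilty": dimension-free acceleration of gradient descent on non-convex functions, ICML 2017.
5. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I and II, Math. Program. 184 (2020) and 185 (2021).
6. T. K. Carne, A transmutation formula for Markov chains, Bull. Sci. Math. 109 (1985).
7. S. Chewi, S. Bubeck, A. Salim, On the complexity of finding stationary points of smooth functions in one dimension, ALT 2023.
8. S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan, Query lower bounds for log-concave sampling, FOCS 2023.
9. A. Eftekhari, B. Vandereycken, G. Vilmart, K. C. Zygalakis, Explicit stabilised gradient descent for faster strongly convex optimisation, BIT 61 (2021).
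10. O. Elkabetz, N. Cohen, Continuous vs. discrete optimization of deep neural networks, NeurIPS 2021.
11. W. H. Enright, A new error-control for initial value solvers, Appl. Math. Comput. 31 (1989).
12. D. J. Higham, Trust region algorithms and timestep selection, SIAM J. Numer. Anal. 37 (1999).
13. M. Hochbruck, C. Lubich, On Krylov subspace approximations to the matrix exponential operator, SIAM J. Numer. Anal. 34 (1997).
14. C. T. Kelley, D. E. Keyes, Convergence analysis of pseudo-transient continuation, SIAM J. Numer. Anal. 35 (1998).
15. N. B. Kovachki, A. M. Stuart, Continuous time analysis of momentum methods, arXiv:1906.04285.
16. H. Li, Z. Lin, Restarted nonconvex accelerated gradient descent: no more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity, ICML 2022.
17. X.-L. Luo, H. Xiao, J.-H. Lv, S. Zhang, Explicit pseudo-transient continuation and the trust-region updating strategy for unconstrained optimization, arXiv:2012.14808.
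18. Y. Nesterov, B. T. Polyak, Cubic regularization of Newton method and its global performance, Math. Program. 108 (2006).
19. Z. Tan, T. D. Aslam, A. L. Bertozzi, Fully explicit stabilized Runge–Kutta methods for Allen–Cahn and Cahn–Hilliard dynamics, arXiv:2611.16238.
20. D. Zhou, Sharp first-order lower bounds for higher-order smooth nonconvex optimization, preprint, 2026 (cited from memory).
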